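# A PARITY LAW FOR ESTIMATING MARGINAL LIKELIHOODS OF ANALYTIC MODELS FROM LIKELIHOOD VALUES

Claude

*Autonomous unpublished manuscript*

*Abstract:* The harmonic mean estimator computes a marginal likelihood from the likelihood values at $n$ posterior draws, and it needs $n$ to be exponentially large in the number $r$ of observations. We ask whether every estimator with the same input must pay this price. We consider models of fixed dimension with a positive real-analytic prior and an analytic log-likelihood. The limiting log-likelihood must have compact upper level sets and finitely many critical points, nondegenerate and at distinct heights.

Let $\Lambda_r$ be the likelihood ratio between the mode and the lowest critical point of *even* Morse index. We show that any prescribed relative accuracy is attained with $r^k\Lambda_r$ draws for some $k$, by an estimator that is given only $r$, two tuning constants, and the likelihood values. For regular exponential families and logistic regression $\Lambda_r=1$, so polynomially many draws suffice, even with Student $t$ priors. Conversely, for no fixed $k$ do $r^k\Lambda_r$ likelihood values give consistency for all analytic priors. The converse is proved for independent draws and a log-likelihood per observation that does not change with $r$. When $\Lambda_r>1$ it also assumes that the parameter space is $\mathbb R^d$ with $d\ge2$.

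*Key words and phrases:* Analytic continuation, Bayes factors, harmonic mean, marginal likelihood, Morse index, sample complexity.

## 1. Introduction

Bayesian tests and model comparisons rest on the marginal likelihood $Z=\int L(\theta)\pi_0(\theta)\,d\theta$, where $L$ is the likelihood and $\pi_0$ the prior density. A posterior simulation $\theta_1,\dots,\theta_n$ usually leaves behind the numbers $L(\theta_1),\dots,L(\theta_n)$, and it would be convenient to compute $Z$ from these alone. The *harmonic mean estimator* (HME) of Newton and Raftery (1994) does so:
$$\hat Z_{\rm HM}=\Big(\frac1n\sum_{i\le n}L(\theta_i)^{-1}\Big)^{-1}.\tag{1.1}$$

Wolpert and Schmidler (2012) explained why it fails. In their examples the average in (1.1) has a stable limit whose index tends to one as the number $r$ of observations grows. With a conjugate prior of sample size $\beta$, halving the error multiplies the required $n$ by $2^{1+r/\beta}$. With a Student $t$ prior no power of $n$ is attained. They also explored whether a better use of the same numbers, fitting the stable law, could speed up convergence. Earlier, Raftery et al. (2007) had sought a generic method based only on likelihood values, and had fitted a gamma law to the log-likelihoods. This gives an approximation of BIC type, whose error in $\log Z$ does not vanish in general. Both papers raise the question whether the exponential cost is a defect of (1.1) or a limit on the information in its input.

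Existing theory suggests the latter. Lenk (2009) traced the bias of the HME to the prior mass of the region that the simulation does not visit. Chatterjee and Diaconis (2018) showed that importance sampling needs a sample size roughly exponential in a Kullback–Leibler divergence. Block and Shetty (2026) gave lower bounds for all estimators over classes defined by divergence or coverage constraints. Successful methods use more information, such as the $\theta_i$ themselves together with the normalized prior density, or draws from a second distribution (Gelfand and Dey (1994); Meng and Wong (1996); Metodiev et al. (2023)).

We answer the question for analytic models of fixed dimension that satisfy the compactness and nondegeneracy conditions (A1)–(A3) below. If the mode is the only critical point of the likelihood, polynomially many likelihood values give any fixed relative accuracy. Further critical points of odd index cost nothing more. Those of even index must be reached by the simulation, at least on $\mathbb R^d$ with $d\ge2$ and a fixed log-likelihood per observation, because an analytic prior can hide mass behind them.

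Several ingredients are known. The prior volume function is the object integrated in nested sampling (Skilling (2006)). Its singularities at critical values are classical (Arnold, Gusein-Zade and Varchenko (1988)), and their dependence on the index is used in statistical mechanics (Kastner, Schnetz and Schreiber (2008)). For the conditioning of analytic extrapolation see Demanet and Townsend (2019) and Brown and Grabovsky (2024). To our knowledge the polynomial sufficiency, the threshold $\Lambda_r$, and the priors that show it to be sharp are new.

Section 2 states the results and describes the prior volume function, and Section 3 gives examples. Section 4 constructs the estimators and Section 5 proves the lower bound. Section 6 discusses the scope of the results.

## 2. Prior Volume Functions

### 2.1. Setting and main results

Let $\Theta\subset\mathbb R^d$ be open. We condition on the data and let their number $r$ tend to infinity. Write
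$$S(\theta)=-\log L(\theta)=s_r+rK_r(\theta),\qquad \min K_r=0,$$
and $S_i=S(\theta_i)$. We make three assumptions.

**(A1)** The density $\pi_0$ is positive and real-analytic on $\Theta$. There is a function $K$ such that each compact subset of $\Theta$ has a complex neighborhood on which the $K_r$, for large $r$, are holomorphic and converge uniformly to $K$.

**(A2)** For each $H$, the sets $\{K_r\le H\}$ with $r$ large lie in one compact subset of $\Theta$.

**(A3)** $K$ has finitely many critical points. They are nondegenerate and have distinct values.

The *index* of a critical point is the number of negative eigenvalues of $\nabla^2K$ there, so modes of the likelihood have index zero. For large $r$, each critical point of $K$ is close to a unique critical point of $K_r$, of the same index. Let $\theta^*$ be the critical point of even index at which $K$ is largest. Put $E^*=K(\theta^*)$, let $E_r^*$ be the corresponding critical value of $K_r$, and set
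$$\Lambda_r=\exp(rE_r^*).$$
The *prior volume functions* are $G_r(E)=\pi_0\{K_r\le E\}$ and $G(E)=\pi_0\{K\le E\}$. The function $G$ is continuous, $G_r\to G$ pointwise, and $G(H)\to1$ as $H\to\infty$.

Each $\theta_i$ has the posterior distribution. We assume that, for some $\tau$ independent of $r$ and $n$ and for all square-integrable $g$,
$$\operatorname{var}\Big(\frac1n\sum_{i\le n}g(\theta_i)\Big)\le\frac\tau n\operatorname{var}g(\theta_1).\tag{2.1}$$
This holds for independent draws, and for stationary reversible chains with spectral gap bounded below.

**Theorem 1.** *For each $H,k>0$ there is an estimator $\hat Z_{H,k}$, a function of $r$ and $S_1,\dots,S_n$ only, with the following property. Assume (A1)–(A3) and (2.1), and let $H$ exceed every critical value of $K$. There are $c,C,k_0>0$, depending on the model and $H$, such that if $k\ge k_0$ and $n\ge r^k\Lambda_r$, then*
$$\mathsf P\Big[\,\big|\log(\hat Z_{H,k}/Z)+\log G(H)\big|\le Ce^{-ck}\Big]\to1\qquad(r\to\infty).$$

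Thus any prescribed relative accuracy is reached by taking first $H$ and then $k$ large.

**Theorem 2.** *Assume (A1)–(A3), with $K_r=K$ for all $r$ and independent draws. If $E^*>0$, assume also that $\Theta=\mathbb R^d$ and $d\ge2$. There is a constant $C$ such that for every $k\ge1$ there is a positive analytic prior $\pi_k$, with marginal likelihood $Z_k$, for which:*

*(i) $\lim_{r\to\infty}\log(Z/Z_k)\ge e^{-Ck}$;*

*(ii) if $n\le r^k\Lambda_r$, the total variation distance between the laws of $(S_1,\dots,S_n)$ under $\pi_0$ and under $\pi_k$ tends to zero.*

*For such $n$, no function of $r$ and the likelihood values estimates the log marginal likelihood within $e^{-Ck}/3$, with probability tending to one, under both priors.*

The case $K_r=K$ arises when the empirical distribution, or the mean of a sufficient statistic, is held fixed as $r$ grows. Below, $c$ and $C$ denote positive constants that may change from line to line.

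### 2.2. Singularities at critical values

**Lemma 1.** *Assume (A1)–(A3) and let $e\in\mathbb R$. There are $\delta,M>0$ such that, for large $r$ and real $|z|<\delta$,*
$$G_r(e_r+z)=A_r(z)+B_r(z)\,\sigma(z),$$
*where $A_r,B_r$ are holomorphic and bounded by $M$ on $|z|<\delta$, and real on the real axis. If $e$ is not a critical value of $K$, then $e_r=e$ and $\sigma=0$. If it is the value at a critical point of index $j$, then $e_r$ is the corresponding critical value of $K_r$ and*
$$\sigma(z)=\begin{cases}z_+^{d/2}&j\text{ even},\\ (-z)_+^{d/2}&j\text{ odd},\ d\text{ odd},\\ z^{d/2}\log|z|&j\text{ odd},\ d\text{ even}.\end{cases}$$
*When $j$ is even, $|B_r(0)|\ge1/M$.*

*Proof.* We argue for $K$. The radii and bounds come from the holomorphic implicit function theorem and Morse lemma. They are uniform under small perturbations of $K$ on a complex neighborhood of the compact set $\Sigma=\{K=e\}$, so they hold for $K_r$ as well.

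Suppose that $e$ is regular. For $p\in\Sigma$ put $\gamma_p(t)=p+t\nabla K(p)$. The map $(p,t)\mapsto\gamma_p(t)$ parametrizes a neighborhood of $\Sigma$. Its Jacobian $J(p,t)$ is holomorphic in $t$, and the solution $t_p(z)$ of $K(\gamma_p(t))=e+z$ is holomorphic in $z$, uniformly in $p$. Hence
$$G(e+z)-G(e)=\int_\Sigma\int_0^{t_p(z)}\pi_0(\gamma_p(t))J(p,t)\,dt\,dp\tag{2.2}$$
is holomorphic. Analyticity in $p$ was not used.

At a critical point, choose analytic coordinates $(u,v)\in\mathbb R^j\times\mathbb R^{d-j}$ with $K=e+|v|^2-|u|^2$. If $j=0$ or $j=d$, the point is isolated in $\Sigma$. Up to sign and an additive constant, it contributes the mass of a ball. This is $z_+^{d/2}$ or $(-z)_+^{d/2}$, respectively, times a holomorphic function that does not vanish at zero. For even $d$ we have $(-z)_+^{d/2}=\pm(z^{d/2}-z_+^{d/2})$, so the claim holds in these cases.

For $0<j<d$, let $U=\{|u|<\rho,\ |v|<2\rho\}$ with $\rho$ small. Near $\Sigma\cap\partial U$ replace $\gamma_p$ by the curve $t\mapsto(u,(1+t)v)$. Join the two families of curves by convex combinations in $\mathbb R^d$, with smooth weights that depend only on $p$. The new curves are holomorphic in $t$, cross $\Sigma$ transversally, and preserve $\{|u|=\rho\}$. By (2.2), the complement of $U$ contributes a holomorphic function.

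In polar coordinates, with $a=j/2$ and $b=(d-j)/2$, the set $U$ contributes
$$V(z)=\int_{(-z)_+}^{\rho^2}y^{a-1}(y+z)^b\,W(y,z)\,dy.$$
Here $W$ is holomorphic on a polydisc of radius $2\rho^2$, is real at real points, and has $W(0,0)>0$. There are three cases.

If $a$ is an integer, the integral from $-z$ to $\rho^2$ is holomorphic in $z$, by the substitution $y+z=(\rho^2+z)s$. For $z>0$ we must subtract the integral from $-z$ to $0$. Substituting $y=-zs$ shows that this is $z^{d/2}$ times a holomorphic function that is nonzero at zero.

If $a$ is not an integer but $b$ is, the integral from $0$ to $\rho^2$ is holomorphic. For $z<0$ we subtract the integral from $0$ to $-z$, which is $(-z)^{d/2}$ times a holomorphic function.

If neither is an integer, then $d$ is even. Let $F(z)$ be the integral from $0$ to $\rho^2$. It is holomorphic off the negative axis and continuous up to that axis from above. Since $(y+z)^b$ is purely imaginary when $y+z<0$, we have $V=\operatorname{Re}F$ on the real axis. For $z>0$ split the integral at $y=2z$. The lower part is $z^{d/2}$ times a holomorphic function. In the upper part, expand $(1+z/y)^b$ and $W$ in power series. This gives terms $z^{l+q}y^{d/2-1-l+p}$ with integers $l,p,q\ge0$. Each integrates to nonnegative integer powers of $z$, except that for $l=d/2+p$ a multiple of $z^{d/2+p+q}\log z$ also appears. The series converge normally for small $|z|$. Hence $F=A+Bz^{d/2}\log z$, where $A$ and $B$ have real coefficients. Taking real parts finishes the proof. ∎

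The lemma explains the role of parity. For odd $j$, continue $G_r$ from $z<0$ to $z>0$ through the upper half-plane. *The real part of the continuation is $G_r$ again.* For even $j$, the values at $z<0$ do not involve $B_r$ at all.

At $e=0$ the lemma gives $G_r(E)\asymp E^{d/2}$ for small $E>0$. Hence
$$\int e^{-rK_r}\pi_0\,d\theta\ge cr^{-d/2},\qquad rK_r(\theta_1)=O_{\mathsf P}(1).\tag{2.3}$$

### 2.3. Truncated harmonic sums

Put $T(s)=n^{-1}\sum_ie^{S_i}\mathbf 1\{S_i\le s\}$. Since $Z\le e^{-s_r}$,
$$\mathrm E\,[Z\,T(s_r+rE)]=G_r(E),\qquad\operatorname{var}[Z\,T(s_r+rE)]\le\tau e^{rE}/n.\tag{2.4}$$
Both $T$ and $G_r$ are nondecreasing. Apply Chebyshev's inequality at $N$ points, the last being $b$, that divide $G_r(b)$ into equal parts. For bounded $b$ and large $r$ this gives
$$\mathsf P\Big[\sup_{E\le b}|Z\,T(s_r+rE)-G_r(E)|>\frac2N\Big]\le\frac{\tau N^3e^{rb}}n.\tag{2.5}$$
So the draws reveal $G_r/Z$ up to the level $r^{-1}\log n$. The HME stops there, as the following form of Lenk's (2009) observation shows.

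**Proposition 1.** *Under (A1)–(A3) and (2.1), if $r^{-1}\log n\to E<\infty$, then $Z/\hat Z_{\rm HM}\to G(E)$ in probability.*

*Proof.* Fix $\epsilon>0$. By (2.4), the draws with $K_r\le E-\epsilon$ contribute $G(E-\epsilon)+o_{\mathsf P}(1)$. Those with $E-\epsilon<K_r\le E+\epsilon$ contribute a nonnegative amount whose mean tends to $G(E+\epsilon)-G(E-\epsilon)$. By (2.3), the probability that any other draw occurs is at most $Cnr^{d/2}e^{-r(E+\epsilon)}\to0$. Let $\epsilon\to0$. ∎

With subexponentially many draws, the HME therefore overestimates $Z$ by a factor that tends to infinity. Theorem 1 says that $r^k\Lambda_r$ draws predict, within $Ce^{-ck}$ on the log scale, what the HME would report after $e^{rH}$ draws.

## 3. Illustrative Examples

### 3.1. Example 1: natural exponential families

In a regular minimal family, $K_r(\theta)$ equals $\psi(\theta)-\theta\cdot\bar t_r$ up to a constant. Here $\psi$ is analytic and strictly convex, and $\bar t_r$ is the mean of the sufficient statistic. If $\bar t_r$ converges to an interior point of the mean space, then (A1)–(A3) hold for every positive analytic prior, and $\Lambda_r=1$. This covers the conjugate and Student $t$ priors studied by Wolpert and Schmidler (2012, Sec. 3.5). For a fixed accuracy the HME needs exponentially many draws, while a power of $r$ is enough.

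### 3.2. Example 2: logistic regression

Suppose that the model is correct and that the covariates are iid and bounded, with nonsingular second moment matrix. The terms of the log-likelihood are holomorphic and locally bounded on a fixed complex tube around $\mathbb R^d$. The strong law and Vitali's theorem give (A1) almost surely, for any positive analytic prior. Convexity gives (A2) and (A3), and again $\Lambda_r=1$. With a normal prior, $1/L$ has finite posterior variance for every $r$, yet Proposition 1 still applies.

### 3.3. Example 3: two modes

Let the observations be normal in $\mathbb R^3$, with identity covariance and mean $(a^2,a,b)$. The parameter is $\theta=(a,b)$, with true value $(2,0)$. Then
$$K=\tfrac12(a-2)^2\big((a+2)^2+1\big)+\tfrac12b^2.$$
There is a second mode at $a=-1-2^{-1/2}$, with $K\approx7.46$, and a saddle at $a=-1+2^{-1/2}$, with $K\approx10.29$. So $E^*\approx7.46$. The draws must reach the level of the second mode, but they need not reach that of the saddle.

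## 4. Exploiting Analyticity

Write $S_{\min}=\min_iS_i=s_r+r\omega$. By (2.3), $0\le\omega=O_{\mathsf P}(1/r)$.

### 4.1. An explicit estimator when there is one critical point

In this case the extrapolation can be done by Mittag-Leffler summation (Hardy (1949)). By Runge's theorem there are polynomials $W_l(z)=\sum_{p\le l}w_{lp}z^p$ that converge to $1/(1-z)$ locally uniformly on $\mathbb C\setminus[1,\infty)$. Let $\sum_{p\le l}q_pv^p$ interpolate $v\mapsto T(S_{\min}+v^2)$ at $v=0,1/l,\dots,1$, and set
$$\tilde Z^{-1}=\sum_{p\le l}w_{lp}\,q_p\,(rH)^{p/2}.\tag{4.1}$$
This is a linear combination of $l+1$ truncated harmonic sums. They involve only log-likelihoods within one unit of the largest observed.

**Proposition 2.** *Assume (A1)–(A3) and (2.1), and let $K$ have only one critical point. If $n\ge r^{(d+3)(l+1)}$, then $Z\tilde Z^{-1}$ converges in probability to a constant as $r\to\infty$. This constant tends to $G(H)$ as $l\to\infty$.*

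*Proof.* By Lemma 1, the functions $P_r(u)=G_r(u^2)$, $u\ge0$, extend holomorphically and with a common bound to a fixed neighborhood of $[0,\sqrt H]$. By Vitali's theorem, their Taylor coefficients $a_{rp}$ at zero converge to the coefficients $a_p$ of their limit $P$.

The set $\{K_r\le r^{-l-1}\}$ has posterior probability at least $cr^{-dl/2}$. So by (2.1), $\omega\le r^{-l-1}$ with probability tending to one. Use (2.5) with $b=2/r$ and $N=r^{l+1}$, and note that $G_r$ is $\frac12$-Hölder near zero. With probability tending to one,
$$Z\,T(S_{\min}+v^2)=\sum_{p\le l}a_{rp}\,(v/\sqrt r)^p+O(r^{-(l+1)/2}),\qquad0\le v\le1.$$
Interpolation is a fixed linear map, so $Zq_pr^{p/2}\to a_p$ in probability. Finally, on a contour closely surrounding $[0,\sqrt H]$,
$$\sum_{p\le l}w_{lp}a_pH^{p/2}=\frac1{2\pi i}\oint P(u)\,W_l(\sqrt H/u)\frac{du}u\longrightarrow P(\sqrt H)=G(H).\qquad∎$$

### 4.2. The general estimator

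In general the singularities have unknown locations and types, so we fit them. Fix $H$. Let $m\ge2$ be an integer and put $\delta=1/m$.

An *$m$-profile* is a real function $F$ on $(-1-\delta,H+\delta)$ with $F(H)=1$, together with finitely many *breakpoints* in $[-\frac12,H-\delta]$. Each breakpoint is labeled even or odd, and at least one is even. We require that every open disc of radius $\delta$ centered in $[-1,H]$ contain at most one breakpoint $e$, and that on its real diameter
$$F(y)=A(y)+B(y)\,\sigma(y-e).$$
Here $A,B$ are holomorphic and bounded by $m$ on the disc and real on the real axis, and:

- if the disc contains no breakpoint, the second term is absent;
- if $e$ is odd, $\sigma(z)$ is $(-z)_+^{1/2}$ or $z\log|z|$;
- if $e$ is even, $\sigma(z)=z_+^{p/2}$ for an integer $1\le p\le m$, and $|B(e)|\ge1/m$.

For each $m_0$ there is an $m_1$ such that every $m$-profile with $m\le m_0$ restricts to an $m_1$-profile.

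Put $t=\min\{H,\ r^{-1}\log(n/r^{k/2})\}$. Call a pair $(\zeta,F)$, with $\zeta>0$, *admissible* if all even breakpoints of $F$ are less than $t-1/r$ and
$$\sup_{-1\le E\le t}\big|\zeta\,T(S_{\min}+rE)-F(E)\big|<r^{-k/10}.\tag{4.2}$$
Take the least $m$ for which some $m$-profile occurs in an admissible pair, and let $\hat Z_{H,k}$ be the $\zeta$ of such a pair. If there is none, set $\hat Z_{H,k}=1$. The inequalities are strict, so the choice can be made measurably from countable dense sets of pairs.

### 4.3. Stability of the extrapolation

We use Hadamard's three circles theorem and a standard consequence of the two-constants theorem (Ransford (1995)). If $\Omega\subset\mathbb C$ is a domain, $I\subset\Omega$ is a segment, and $Q\subset\Omega$ is compact, there is $c\in(0,1)$ such that every bounded holomorphic $f$ on $\Omega$ satisfies
$$\sup_Q|f|\le\big(\sup_I|f|\big)^c\big(\sup_\Omega|f|\big)^{1-c}.\tag{4.3}$$

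**Lemma 2.** *Given $m$ and $H$, there are $c,C,k_0,r_0$ such that the following holds for $k\ge k_0$, $r\ge r_0$, and $t\le H$. Let $F_1,F_2$ be $m$-profiles whose even breakpoints are less than $t-1/r$. Let $a_1,a_2>0$ with $\max(a_1,a_2)=1$, and put $D=a_1F_1-a_2F_2$. If $|D|\le2r^{-k/10}$ on $[-1,t]$, then $|a_1-a_2|\le Ce^{-ck}$.*

*Proof.* Label the profiles so that the largest even breakpoint $e$ of either one belongs to $F_1$.

*Step 1: $F_2$ has a breakpoint very close to $e$.* Put $N=2m+1$. Let $\Delta_{y,h}$ denote the $N$th finite difference at the nodes $y-(N-1)h,\dots,y,y+h$. If $y$ is an even breakpoint of a profile $F$, the term $A$ contributes $O(h^N)$, and the singular term contributes only at the last node. So for small $h$,
$$|\Delta_{y,h}F|\ge h^{m/2}/(2m).\tag{4.4}$$
If $a_2=1$, apply (4.4) with $h=1/r$ at an even breakpoint of $F_2$. This gives $r^{-m/2}\le C(a_1+r^{-k/10})$, and hence $a_1\ge r^{-m}$. If $a_2<1$, then $a_1=1$ and the same bound holds.

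Let $\rho$ be the smaller of $1/r$ and the distance from $e$ to the breakpoints of $F_2$. If $\rho>0$, then $F_2$ is holomorphic and bounded by $C$ on the disc of radius $\rho$ about $e$. Cauchy's estimate and (4.4) give
$$|\Delta_{e,\rho^2}F_2|\le C\rho^{2m+1},\qquad a_1|\Delta_{e,\rho^2}F_1|\ge\rho^{2m}/(2m).$$
Therefore $\rho^{2m}\le Cr^{-k/10}$, which also holds if $\rho=0$. For large $k_0$ this forces $\rho<1/r$. So $F_2$ has a breakpoint $e'$ with $|e-e'|\le r^{-ck}$.

*Step 2: from a window of length $1/r$ to one of fixed length.* For $0<z<\delta$ we can write
$$\tilde D(z):=a_1F_1(e+z)-a_2F_2(e'+z)=P(\sqrt z)+R(z)\log z.$$
Here $P$ and $R$ are holomorphic and bounded by $C$ on the discs of radii $\sqrt\delta$ and $\delta$, and $R(0)=0$. Profiles are $\frac12$-Hölder, so $|\tilde D(z)-D(e+z)|\le Cr^{-ck}$ for $0<z\le3\delta/4$. In particular $|\tilde D|\le Cr^{-ck}$ on $(0,1/r]$.

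The function $w\mapsto\tilde D(\exp(w)/r)$ is holomorphic and bounded by $C$ on the rectangle $|\operatorname{Re}w|<1$, $|\operatorname{Im}w|<7\pi$. By (4.3) with $I=[-\frac12,0]$, its modulus is at most $Cr^{-ck}$ on the segment $[0,6\pi i]$. Its values at $w+4\pi i$ and at $w$ differ by $4\pi iR(\exp(w)/r)$. Hence
$$|R(z)|\le Cr^{-ck}\ \text{ on }|z|=r^{-1},\qquad|P(u)|\le Cr^{-ck}\log r\ \text{ on }|u|=r^{-1/2}.$$
Apply the three circles theorem on $|z|\le3\delta/4$ and on $|u|^2\le3\delta/4$. The small bounds enter with an exponent of at least $\log(4/3)/\log r$. So $|R|$ and $|P|$ are at most $Ce^{-ck}$ there, and
$$|D|\le Ce^{-ck}\quad\text{on }[e+\delta/4,\ e+3\delta/4].\tag{4.5}$$

*Step 3: crossing the odd breakpoints.* Call $y\in[e+\delta/2,H]$ *clear* if no breakpoint of either profile is within $\delta/20$ of it, and put $I_y=[y-\delta/40,y+\delta/40]$. The breakpoints of one profile are at least $2\delta$ apart. So both endpoints of $[e+\delta/2,H]$ are clear, and every subinterval of length $\delta/4$ contains a clear point.

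Let $y<y'$ be clear, with $y'-y\le\delta/2$. Let $\Omega$ be the union of the discs of radius $\delta/20$ about $y$ and $y'$ with the upper half of the disc of radius $\delta$ about $y$. The function $D$ continues from $I_y$ to a holomorphic $f$ on $\Omega$ with $|f|\le C$. Each profile has at most one breakpoint between $y$ and $y'$, and any such breakpoint is odd. Therefore $\operatorname{Re}f=D$ on $I_{y'}$. Applying (4.3) along a chain of boundedly many small discs gives
$$\sup_{I_{y'}}|D|\le C\big(\sup_{I_y}|D|\big)^c.$$
Starting from (4.5), a bounded number of these steps reaches $H$. Since $D(H)=a_1-a_2$, the lemma follows. ∎

*Proof of Theorem 1.* Put
$$g=G_r(H+\omega),\qquad F_0(E)=G_r(E+\omega)/g,\qquad\zeta_0=Z/g.$$
With probability tending to one, $\omega\le r^{-1}\log r$, and on this event $g\to G(H)>0$. Cover $[-2,H+1]$ by finitely many of the discs in Lemma 1. This shows that $F_0$ is an $m_0$-profile for some $m_0$ that depends on neither $r$ nor $k$. Its even breakpoints are at most $E_r^*$, which is less than $t-1/r$ because $n\ge r^k\Lambda_r$ and $H>E^*$.

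Apply (2.5) with $b=t+r^{-1}\log r$ and $N=\lceil r^{k/8}\rceil$. The right side is $O(r^{1-k/8})$. So for $k>8$, the pair $(\zeta_0,F_0)$ is admissible with probability tending to one.

On that event the selected pair $(\hat Z,\hat F)$ has $m\le m_0$, so $F_0$ and $\hat F$ are $m_1$-profiles for a fixed $m_1$. Let $\lambda=\min(\zeta_0,\hat Z)$. By (4.2),
$$\Big|\frac\lambda{\zeta_0}F_0-\frac\lambda{\hat Z}\hat F\Big|\le2r^{-k/10}\quad\text{on }[-1,t].$$
Lemma 2 gives $|\log(\hat Z/\zeta_0)|\le Ce^{-ck}$ for large $k$. Since $\zeta_0=Z/g$ and $g\to G(H)$, the theorem follows. ∎

## 5. Hidden Prior Mass

We seek an analytic perturbation of the prior that adds mass but leaves the volume function unchanged below $E^*$. It cannot vanish on $\{K<E^*\}$, so it must cancel exactly along each level set there. In Sections 5.1 and 5.2 we take $\Theta=\mathbb R^d$ with $d\ge2$, and $E^*>0$.

The *flux* of a function $h$ through a component $\Gamma$ of a regular level set of $K$ is $\int_\Gamma h/|\nabla K|$, taken with respect to surface measure. By the coarea formula, the total flux through $\{K=E\}$ is the density at $E$ of the image of $h\,d\theta$ under $K$. Multiplying $h$ by a function of $K$ multiplies its fluxes by that function.

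### 5.1. Gluing

We use two classical facts.

First, if $U_1,U_2\subset\mathbb R^d$ are open, every real-analytic function on $U_1\cap U_2$ is a difference of real-analytic functions on $U_1$ and on $U_2$ (Cartan (1957); Grauert (1958)).

Second, let $\Sigma$ be a compact connected analytic Riemannian manifold. The inverse Laplacian maps mean-zero functions that are bounded and holomorphic on a given complex neighborhood of $\Sigma$, continuously, to such functions on a smaller neighborhood. This follows from analytic elliptic regularity (Morrey and Nirenberg (1957)).

**Lemma 3.** *Let open sets $I_1,I_2$ cover $\mathbb R$, and suppose that $I_1\cap I_2$ contains no critical value. Let $h_i$ be analytic on $U_i=K^{-1}(I_i)$. Suppose that $h_1$ and $h_2$ have the same flux through every component of every level in $I_1\cap I_2$. Then some analytic $h$ on $\mathbb R^d$ has the same fluxes as $h_i$ at the regular levels in $I_i$, for $i=1,2$.*

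*Proof.* The flow of $\nabla K/|\nabla K|^2$ identifies each component of $U_1\cap U_2$ analytically with a product $I\times\Sigma$. Here $K$ is the first coordinate, and $\Sigma$ is compact, connected, oriented, and of dimension $d-1\ge1$. Write
$$(h_1-h_2)\,d\theta=g\,dK\wedge\mathrm{vol}_\Sigma.$$
By hypothesis each $g(E,\cdot)$ has mean zero. Let $\phi(E,\cdot)$ be the mean-zero solution of $\Delta_\Sigma\phi=g$. Expanding $g$ locally in powers of $E$ and using the second fact shows that $\phi$ is jointly analytic.

Thus the analytic $(d-2)$-form $\chi=*\,d_\Sigma\phi$ satisfies $(h_1-h_2)\,d\theta=dK\wedge d\chi$ on $U_1\cap U_2$. Apply the first fact to its coefficients, to write $\chi=\chi_1-\chi_2$ with $\chi_i$ analytic on $U_i$. The forms $h_i\,d\theta-dK\wedge d\chi_i$ agree on the overlap and define $h\,d\theta$. By Stokes' theorem the corrections have zero flux. ∎

### 5.2. The construction

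**Proposition 3.** *There is an analytic $h$ on $\mathbb R^d$ whose total flux $\Phi(E)$, at regular levels, is zero for $E<E^*$, nonnegative for $E>E^*$, and positive on some interval.*

*Proof.* Let $j$ be the index of $\theta^*$. Put $z=K-E^*$ and $\gamma=d/2-1$. Let $W=\{|z|<\delta\}$, with $\delta$ decreased as needed, and let $W^*$ be the component of $W$ that contains $\theta^*$. We use two devices.

(a) For $q\in\mathbb R^d$ put
$$w_q(\theta)=\frac{\nabla K(\theta)\cdot(\theta-q)}{|\mathbb S^{d-1}|\,|\theta-q|^d},$$
and put $w_\infty=0$. By Gauss's law, the flux of $w_q-w_{q'}$ through a component $\Gamma$ is the net number of times that a path from $q$ to $q'$ crosses $\Gamma$ in the direction of increasing $K$.

(b) Around a local extremum with value $e$, the constant function $1$ has flux $|E-e|^\gamma$ times a nonvanishing analytic function. So on a small ball there, any flux of the form $|E-e|^\gamma\times$ (analytic) is produced by an analytic function of $K$.

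If $j=d$, then $\gamma$ is an integer. The function $h_2=z^\gamma w_{\theta^*}$ is analytic off $\theta^*$, and its total flux is $z^\gamma\mathbf 1\{z>0\}$. Define $h_1=h_2$ on $W\setminus W^*$, and match the flux of $h_2$ on the ball $W^*$ by (b). Lemma 3 applies to $W$ and $\{z\ne0\}$, and gives the result. From now on let $j<d$.

*Step 1: the levels in $W^*$.* Use the Morse coordinates $(u,v)$ of Lemma 1. Every component in $W^*$ of a level $z<0$ meets the sphere $\{v=0\}$ in that level. Otherwise the gradient flow would carry it across $W$, sweeping out a component of $W$ that misses $\theta^*$. Since $j\ne1$, these lower levels are connected, or empty if $j=0$.

Likewise every component of a level $z>0$ in $W^*$ meets the sphere $\{u=0\}$. So there is either one upper component $\Gamma_+$, or there are two, $\Gamma_+$ and $\Gamma_-$. Two can occur only if $j=d-1$, in which case $d$ is odd.

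*Step 2: local solutions.* We construct an analytic $h^*$ on $W^*$ that has flux zero for $z<0$ and flux $z^\gamma$ through each upper component.

Apply the proof of Lemma 1 on $W^*$ and differentiate. Because $j$ is even, the function $1$ has total flux $A(z)+B(z)z^\gamma\mathbf 1\{z>0\}$ in $W^*$, with $A,B$ analytic and $B(0)\ne0$. If $j=0$, then $A=0$ and we take $h^*=1/B(z)$.

If $j>0$, choose a gradient line that crosses $W^*$ through $\Gamma_\pm$. Let $q,q'$ be its lower and upper endpoints, and put $f_\pm=w_q-w_{q'}$. By (a), $f_\pm$ has flux one through the lower level and through $\Gamma_\pm$, and flux zero through any other upper component. Then
$$\tilde h=\frac{1-A(z)f_+}{B(z)}$$
has total flux $z^\gamma\mathbf 1\{z>0\}$. If there is one upper component, take $h^*=\tilde h$.

If there are two, put $h^\circ=f_+-f_-$. It has flux zero for $z<0$ and flux $\pm1$ through $\Gamma_\pm$. As in (2.2), the flux of $\tilde h$ through the part of $\Gamma_\pm$ outside $U$ is analytic in $z$ at zero. Inside $U$ it is
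$$\int_{|u|<\rho}\frac{\varphi(u,\pm v)}{2v}\,du,\qquad v=\sqrt{|u|^2+z},$$
for an analytic $\varphi$. Now $(\varphi(u,v)-\varphi(u,-v))/v$ is analytic in $(u,v^2)$. So the difference $D(z)$ between the fluxes of $\tilde h$ through $\Gamma_+$ and $\Gamma_-$ is analytic at zero. Take $h^*=2\tilde h-D(z)h^\circ$.

*Step 3: carrying the flux upward.* Let $V_\pm$ be the component of $\{z>0\}$ that contains $\Gamma_\pm$. Let $\theta_\pm$ be the point where $K$ is largest on $V_\pm$, or $\infty$ if $V_\pm$ is unbounded. Put $e_\pm=K(\theta_\pm)\le\infty$ and $w_\pm=w_{\theta^*}-w_{\theta_\pm}$.

There is a path from $\theta^*$ to $\theta_\pm$ within $V_\pm$ that leaves $W$ through $\Gamma_\pm$ and does not return. So by (a), $w_\pm$ has total flux one at levels in $(E^*,e_\pm)$. Just above $E^*$, its flux vanishes through every component except $\Gamma_\pm$. Just below a finite $e_\pm$, it vanishes through every component except the small sphere around $\theta_\pm$.

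Put $t_\pm=\sqrt{e_\pm-E^*}$, and take $t_-=t_+$ if there is only one upper component. Define
$$\Psi(t)=(1-t/t_+)^\gamma(1+t/t_-)^\gamma,\qquad h_2=\sum_\pm z^\gamma\,\Psi(\pm\sqrt z)\,w_\pm\,\mathbf 1\{E^*<K<e_\pm\},$$
where the sum has one term for each upper component. The function $h_2$ is analytic away from the levels $E^*$ and $e_\pm$, and its total flux has the required properties. It remains to find an analytic $h_1$ with the same fluxes near those levels.

Near $E^*$, write $\Psi(t)=\Psi_0(t^2)+t\Psi_1(t^2)$. On $W^*$ take
$$h_1=\Psi_0(z)\,h^*+z^{(d-1)/2}\,\Psi_1(z)\,h^\circ,$$
and take $h_1=0$ on the rest of $W$. With one upper component, $\Psi_1=0$ and the second term is absent. With two, $d$ is odd. So $h_1$ is analytic in both cases, and it has the fluxes of $h_2$.

Near a finite $e_\pm$, any term of $h_2$ that ends at this level has flux $(e_\pm-E)^\gamma\times$ (analytic) through the sphere around $\theta_\pm$. Replace it by the function from (b) on that ball, and by zero on the other components near this level. Any other term is already analytic there, and we keep it. Lemma 3 now gives $h$. ∎

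### 5.3. Proof of Theorem 2

If $E^*=0$, let $h=\pi_0/2$. Otherwise take $h$ from Proposition 3. Sublevel sets of $K$ are compact, so some entire function $\lambda$, positive on $\mathbb R$, satisfies $\lambda(E)\ge2\sup_{K\le E}|h|/\pi_0$ for $E\ge0$. Replace $h$ by $h/\lambda(K)$.

In both cases $|h|\le\pi_0/2$, and the image of $h\,d\theta$ under $K$ has a nonzero density $\Phi\ge0$ supported in $[E^*,\infty)$. Put $l=\lceil k\rceil+d$ and
$$h_k=h\Big(\frac{K-E^*}{K+E^*+1}\Big)^l,\qquad\mu_k=\int h_k\,d\theta,\qquad\pi_k=\frac{\pi_0+h_k}{1+\mu_k}.$$
The fraction has modulus at most one, so $\pi_k$ is a positive analytic density. Since $\Phi$ is nonnegative and is positive on an interval above $E^*$, we have $ce^{-Cl}\le\mu_k\le\frac12$.

Let $\nu_0$ and $\nu_1$ be the images under $K$ of $e^{-rK}\pi_0\,d\theta$ and $e^{-rK}h_k\,d\theta$. Both are nonnegative measures. The posterior laws of $K$ under the two priors are proportional to $\nu_0$ and $\nu_0+\nu_1$. Their total variation distance is therefore at most the ratio of total masses $|\nu_1|/|\nu_0|$. By (2.3),
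$$\frac{|\nu_1|}{|\nu_0|}\le Cr^{d/2}\sup_{z>0}z^le^{-r(E^*+z)}=O\big(r^{d/2-l}\Lambda_r^{-1}\big).$$
Multiplying by $n\le r^k\Lambda_r$ proves (ii). Finally
$$\frac{Z_k}Z=\frac{1+|\nu_1|/|\nu_0|}{1+\mu_k}\longrightarrow\frac1{1+\mu_k},$$
which proves (i). An estimator with the stated accuracy under both priors would distinguish them, contrary to (ii). ∎

The fraction in $h_k$ has modulus at most one wherever $\operatorname{Re}K\ge-\frac12$. So the $\pi_k$ are bounded, uniformly in $k$, on complex neighborhoods of compact sets. They also satisfy $\pi_k\ge\pi_0/3$. The constants in Theorem 1 can thus be taken to be the same for all of them, and the lower bound does not rely on increasingly rough priors.

## 6. Discussion

For the exponential families of Wolpert and Schmidler (2012), the exponential cost of reaching a fixed accuracy belongs to the harmonic mean and not to the likelihood values. Under (A1)–(A3), halving the extrapolation bound $Ce^{-ck}$ multiplies $n$ by a fixed power of $r$. The total error also contains the truncation term $-\log G(H)$, which is reduced by raising $H$ at the price of worse constants. In the setting of Theorem 2, an exponential cost is unavoidable exactly when the likelihood has a critical point of even index other than its global mode.

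Analyticity is essential. With priors that are merely smooth, one can add mass in $\{K>H\}$ for any $H$, and subexponentially many draws will not detect it.

The results do not cover growing dimension, singular models, tied critical values, or a lower bound for multimodal likelihoods on the line. They concern information rather than computation. The powers of $r$ may be large, and we claim no efficient algorithm for the fit (4.2). When the parameter draws and the normalized prior density are available, Theorem 2 does not apply, and methods that use them should still be preferred.
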